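# A short proof of cubic convergence for Homeier's modified Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homeier proved that the midpoint modification of the Newton method converges locally cubically for a sufficiently smooth system whose Jacobian is invertible at the root. We derive this theorem from one inequality, used twice. The inequality follows from a single first-order expansion of the Jacobian. Its first use shows that the Newton step is of second order, and its second use shows that the modified step is of third order. The function has to be continuously differentiable near the root, and its Jacobian has to be invertible at the root and to have a linear expansion there with quadratic remainder. These assumptions follow from Homeier's. Multiple roots and global convergence are not considered.

*MSC:* 65H10; 41A25

*Keywords:* Rootfinding; Newton method; Midpoint method; Cubic convergence; Nonlinear systems

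---

Third-order solvers that use only first derivatives are attractive when a nonlinear system is expensive to evaluate. One of the simplest is the midpoint modification of the Newton method, which goes back to Traub [12]. Homeier analyzed it for one equation [7] and for systems [8], and his theorem has since been applied to the Riccati equations of optimal control [6].

Several approaches to this method and its relatives are known. They include quadrature formulae [3], expansions of the error [1,5,8], repeated differentiation of the iteration function [4], and Banach space estimates under conditions on the first two derivatives [2,10]. Here, we give a self-contained proof of the theorem of [8] in which both stages of the method are handled by the same estimate. We then compare it with the earlier arguments and give some examples.

Let $F:\mathbb{R}^d\to\mathbb{R}^d$ have the root $x^{(*)}$. We write $J=DF$ for the Jacobian, $A(x)=J(x)^{-1}$ for its inverse, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The iteration functions of the Newton method and of the modified method are

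$$\Phi(x)=x-A(x)F(x),\qquad \Psi(x)=x-A\left(x-\tfrac12A(x)F(x)\right)F(x). \tag{1}$$

The result in question is Theorem 2 of [8]:

**Theorem 1** (Homeier). *Let $F$ be sufficiently smooth, with bounded third partial derivatives and invertible Jacobian, in a neighborhood of its root $x^{(*)}$, and let the Newton method converge quadratically there. Then the iteration $x^{(n+1)}=\Psi(x^{(n)})$ converges cubically to $x^{(*)}$ for all starting vectors sufficiently close to $x^{(*)}$.*

Under these assumptions, the second partial derivatives of $J$ are bounded. Hence Taylor's formula gives

$$J(x^{(*)}+u)=J(x^{(*)})+B(u)+\mathrm{O}(\|u\|^2)\qquad(u\to0), \tag{2}$$

where $B=DJ(x^{(*)})$ is a linear map from vectors to matrices. No other information on higher derivatives will be used.

The proof rests on the fact that the two functions in Eq. (1) are the same operation, performed once and twice. Put

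$$S(x,y)=x-A\left(\frac{x+y}{2}\right)F(x). \tag{3}$$

This is a step from $x$ that uses the Jacobian halfway between $x$ and a guess $y$ for the root. Since $(x+\Phi(x))/2=x-\frac12A(x)F(x)$, we have

$$\Phi(x)=S(x,x),\qquad \Psi(x)=S(x,\Phi(x)). \tag{4}$$

Thus, it suffices to estimate $S$. We obtain the following result, which contains Theorem 1.

**Theorem 2.** *Let $F$ be continuously differentiable near its root $x^{(*)}$, let $J(x^{(*)})$ be invertible, and let Eq. (2) hold for some linear map $B$. Then there are $r,K>0$ such that, for $\|x^{(0)}-x^{(*)}\|\leqslant r$, the iterates $x^{(n+1)}=\Psi(x^{(n)})$ are well defined, converge to $x^{(*)}$, and satisfy*

$$\|x^{(n+1)}-x^{(*)}\|\leqslant K\,\|x^{(n)}-x^{(*)}\|^3 .$$

**Proof.** Translate so that $x^{(*)}=0$. By continuity of $J$, the inverse $A$ exists and is bounded near $0$. Inserting $F(x)=\int_0^1J(tx)\,x\,\mathrm{d}t$ into Eq. (3) gives, for small $x$ and $y$,

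$$S(x,y)=A\left(\frac{x+y}{2}\right)\left[J\left(\frac{x+y}{2}\right)-\int_0^1J(tx)\,\mathrm{d}t\right]x. \tag{5}$$

By Eq. (2), each of the two terms in the square bracket equals $J(0)+\frac12B(x)+\mathrm{O}(\|y\|+\|x\|^2)$. Hence there is a constant $C>0$ such that, for all $x,y$ in some ball around $0$,

$$\|S(x,y)\|\leqslant C\,\|x\|\left(\|y\|+\|x\|^2\right). \tag{6}$$

Taking $y=x$ gives $\|\Phi(x)\|\leqslant 2C\|x\|^2$ for small $x$. For small $x$ we may therefore also take $y=\Phi(x)$, which gives

$$\|\Psi(x)\|\leqslant K\|x\|^3,\qquad K=C(2C+1).$$

Choose $r>0$ so small that this holds for $\|x\|\leqslant r$ and that $Kr^2\leqslant\frac12$. On this ball, $\Psi$ at least halves the norm. Hence the iterates stay in the ball and tend to $0$. □

We now compare this proof with earlier ones. The proof in [8] takes the quadratic convergence of the Newton method as a hypothesis. It then expands $F$ about the root, expands $J$ about the intermediate point $z=(x+\Phi(x))/2$, and compares the second derivatives at these two points. In [1], a related scheme is treated by substituting the series for the Newton correction into a series for the Jacobian. In the proof above, only $J$ is expanded, only to first order, and only about the root.

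The closest argument, and the shortest other one known to us, comes from viewing the method as a midpoint quadrature rule (see [3] for this point of view). With $x^{(*)}=0$, it combines three separately established facts:

(a) the error bound of the midpoint rule, $F(x)=J(x/2)x+\mathrm{O}(\|x\|^3)$;

(b) the quadratic convergence of the Newton method, which gives $z-x/2=\mathrm{O}(\|x\|^2)$;

(c) a Lipschitz bound for $J$, which allows one to replace $J(x/2)$ by $J(z)$.

The simplification consists in leaving the guess $y$ free. Then the calculation that is needed for (a) alone already yields the inequality (6). Fact (a) is its case $y=0$, fact (b) is its case $y=x$, and (c) is no longer a separate step.

The ingredients are classical. Writing the error in terms of an averaged Jacobian, as in Eq. (5), is standard in the analysis of the Newton method [11]. The midpoint step is usually derived by inserting a Newton predictor into an implicit equation (see, e.g., [1]). That each correction gains one order, up to the order of the corrector, is familiar from predictor–corrector methods for differential equations [9]. Our contribution is only the reduction of the whole proof to Eq. (6). We have not seen this reduction elsewhere, but we have not compared it line by line with the proofs in [2,3,5,10].

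Three examples, all with root $0$, illustrate the scope of the argument.

In the first example, $F$ is a system of quadratic equations with $J(0)$ invertible. The generalized Bloch equation treated in [8] is a quadratic system. For such $F$, Eq. (2) has no remainder, and Eq. (5) becomes the identity

$$S(x,y)=\tfrac12\,A\left(\frac{x+y}{2}\right)B(y)\,x .$$

For $d=1$ and $F(x)=x+x^2$, using it twice gives

$$\Phi(x)=\frac{x^2}{1+2x},\qquad \Psi(x)=\frac{x^3}{1+3x+3x^2}.$$

Thus, the order three in Theorem 2 cannot be improved.

The second example shows that $F$ need not have a second derivative at the root. Linearity of $B$ entered the proof only through

$$B(tx)=tB(x)\quad(t\geqslant0),\qquad B\left(\frac{x+y}{2}\right)=B\left(\frac x2\right)+\mathrm{O}(\|y\|).$$

Hence Theorem 2 holds, with the same proof, if $B$ is merely positively homogeneous and Lipschitz continuous. Consider $F(x)=Lx+\|x\|x$ with an invertible matrix $L$. Then $J(u)=L+B(u)$, where

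$$B(u)=\|u\|I+\frac{uu^{T}}{\|u\|}\quad(u\neq0),\qquad B(0)=0.$$

This map is continuous and positively homogeneous. Its derivative away from $0$ is continuous and homogeneous of degree zero, hence bounded, so $B$ is Lipschitz continuous. Therefore, the modified method converges locally cubically. Since $B$ is even and nonzero, $J$ is not differentiable at $0$, and Theorem 1 does not apply.

The third example shows that the exponent 2 in Eq. (2) cannot be lowered. Let $d=1$ and $F(x)=x+x|x|^q$ with $1<q<2$, so that $J(u)=1+(1+q)|u|^q$. As $x\to0$, we have $\Phi(x)=\mathrm{O}(|x|^{1+q})$ and hence $z=\frac x2(1+\mathrm{o}(1))$. It follows that

$$\Psi(x)=\frac{J(z)x-F(x)}{J(z)}=\left(\frac{1+q}{2^q}-1+\mathrm{o}(1)\right)x|x|^q .$$

Because $2^q>1+q$ for $q>1$, the order of convergence is exactly $1+q<3$, although $F$ is twice continuously differentiable.

Finally, we note that the argument is purely local. It does not address the favorable behavior far from the root that was observed numerically in [8].
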